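# LatchMark: The Cross-Entropy Cost of Model-Embedded Watermarking Below Temperature One

Claude

*Autonomous unpublished manuscript*

## Abstract

MarkTune (Zhao, Wu and Block) embeds a watermark by fine-tuning and, by default, pays for it in cross-entropy on human text. Its analysis trades a first-order gain in the detection statistic for a second-order cost. We determine how small this cost can be. Cross-entropy is evaluated at temperature one, whereas text is often decoded at a lower temperature. Allowing arbitrary architectures, we bound the least excess cross-entropy from both sides by the false-positive rate of the best *keyless* detector of decoded text. If human text has finite context and full support, the optimal cost of a $T$-token watermark at fixed nontrivial error rates is $e^{-TD+o(T)}$, where $D$ is the KL divergence rate of decoded text from human text. GaussMark on a gated block of weights attains this exponent. We also find the exponent for exponentially small false-positive rates, with and without distortion-freeness. For an unknown decoder that sharpens by $K$ nats per token, the minimax exponent is $K-\log(1+K)$. Finally, under a calibration condition, a gated watermark survives single-pass gradient fine-tuning on exponentially many human tokens, provided unused weights are not decayed. The constructions add a gate to the architecture, and their advantage disappears at temperature one.

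## 1 Introduction

The user of an open-weight language model runs the sampler, so any watermark must be carried by the model itself. GaussMark [2] adds a Gaussian key to a block of weights and tests whether the gradient of a text's log-likelihood aligns with that key. MarkTune [1] strengthens the signal by using the test statistic as an on-policy reward. Its default safeguard for quality is the cross-entropy of the tuned model on human text.

The theory for this regularizer is local: a step of size $\kappa$ gains order $\kappa$ in reward and costs order $\kappa^2$ in cross-entropy [1, Proposition C.3]. Known global bounds appear to leave little room for improvement. If the distribution that is scored is also the one that is sampled, then level $\alpha$ and power $1-\beta>\alpha$ cost at least the binary divergence $\mathrm{kl}(\alpha,1-\beta)$, however long the text is [3].

These two distributions usually differ. In the Qwen experiments of [1], cross-entropy is computed from the model's probabilities, while rollouts and evaluations use temperature $0.7$. Low-temperature text soon reaches contexts that human text almost never visits, and the regularizer barely sees what the model does there. This leads to our question: *once the decoder is taken into account, what is the least cross-entropy that a watermark can cost?*

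**Our contribution.** We give a lower bound for all schemes and a construction, LatchMark, that matches it at the exponential scale. LatchMark keeps a watermark switched off until the context looks decoded.

- *Optimal cost.* For every full-support source and every temperature $t\in(0,1]$, we bound the least cost above and below by the error of keyless detection (Theorem 3.1). For finite-context sources this gives exact exponents (Corollary 3.2). At fixed error rates, the GaussMark statistic attains the optimal exponent in a linear-softmax model with gated features (Proposition 3.3).
- *Unknown decoders.* One gate handles low temperature, top-$k$, nucleus sampling and their context-dependent mixtures. If the decoder moves the distribution by $K$ nats per token, this gate achieves the exponent $K-\log(1+K)$. No scheme does better in the worst case over sources (Theorem 4.2).
- *Fine-tuning.* Under a calibration condition, single-pass gradient training on exponentially many human tokens leaves the watermark untouched, if unused weights are not decayed. The rest of the model trains normally (Theorem 5.1). For model classes of subexponential description length and log-likelihood ratio, $e^{TD+o(T)}$ is the corpus size at which fitting human text forces every watermark out (Theorem 5.2).

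Appendix B shows that the effect is already present in MarkTune's local analysis once temperature is included.

### 1.1 Related Work

Optimal trade-offs between detection and distortion are studied in [3–6]. He et al. [3] give the tight bound for every $f$-divergence. These works measure distortion on the law of the generated text. Our results do not contradict them: we measure the loss that MarkTune optimizes, and show that it can be exponentially smaller. The payload that we use for distortion-free watermarking adapts the coupling of Huang et al. [5].

Gloaguen et al. [7] found that none of the open-weight watermarks they tested survived full fine-tuning on OpenWebText, and [1] lists training resistance as open. Existing guarantees restrict the attacker's knowledge [9] or the size of the logit change [8]. Goldwasser et al. [10] make threshold networks persistent by making all gradients vanish, which also prevents learning. Neurotoxin [11] hides a backdoor in coordinates that benign training rarely updates, and Theorem 5.1 rests on the same principle.

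Conditional activation is not new. Watermarks have been conditioned on accumulated entropy [12] and on topic [13]. Recent work on self-activating backdoors uses a watermark score to track model-generated text in the context [14]. It is also known that decoding makes text easier to detect without a key [15, 16], that such detection has error exponents [17], and that a model can infer its temperature from its output [18]. Our rank score is Fisher's combination statistic applied to probability intervals of the kind used in [19]. To our knowledge, the two-sided relation between keyless detection and watermark cost, and the resulting exponents, have not appeared before.

## 2 Preliminaries

The vocabulary has size $N\ge2$. A prompt $x$ is drawn from a fixed distribution on a finite set and is followed by a response $y=(y_1,\dots,y_T)$. A *model* $\pi$ assigns a full-support distribution $\pi_i=\pi(\cdot\mid c_i)$ to each context $c_i=(x,y_{<i})$. We place no restriction on its architecture. Human text follows a model $q$, called $p^\star$ in [1]. Logarithms are natural, and $h^2(p,p')=1-\sum_v\sqrt{p(v)p'(v)}$.

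**Decoding.** A *decoder* $\mathsf D$ maps a next-token distribution to the distribution that is actually sampled. It may depend on the context. Temperature $t$ is the decoder $\mathsf D(p)\propto p^{1/t}$. Let $Q_\pi$ be the law of $(x,y)$ when $y_i\sim\pi_i$, and let $P_\pi$ be its law when $y_i\sim\mathsf D(\pi_i)$. Thus $Q:=Q_q$ describes human text and $P:=P_q$ describes unwatermarked decoded text.

**Watermarking and its cost.** A *scheme* consists of a random key $\xi$ independent of $x$, a model $\pi_\xi$, and a test $\phi(\xi,x,y)\in\{0,1\}$. It has level $\alpha$ if $\Pr_\xi(\phi=1)\le\alpha$ for every fixed $(x,y)$. It has power $1-\beta$ if $\mathbb E_\xi P_{\pi_\xi}(\phi=1)\ge1-\beta$. Its *cost* is
$$
\mathbb E_\xi\,\mathrm{KL}(Q\,\|\,Q_{\pi_\xi})=\mathbb E_\xi\,\mathbb E_Q\sum_{i=1}^T\mathrm{KL}(q_i\,\|\,\pi_{\xi,i}).
$$
This is the excess cross-entropy $\mathcal L(\theta)-\mathcal L(\theta^\star)$ of [1, Appendix C], averaged over keys.

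Let $\varepsilon_T(\alpha,\beta)$ be the infimum of the cost at level $\alpha$ and power $1-\beta$. Let $\varepsilon^{\rm df}_T(\alpha,\beta)$ be the infimum over schemes that are also *distortion-free* for one response, meaning $\mathbb E_\xi P_{\pi_\xi}=P$.

**Keyless detection.** A prefix of length $m$ is a pair $(x,y_{\le m})$. The least false-positive rate of a keyless detector that reads such a prefix is
$$
f_m(\beta)=\min\{\mathbb E_Q\,a:\ a=a(x,y_{\le m})\in[0,1],\ \mathbb E_P\,a\ge1-\beta\}.
$$
In particular, $f_m(\beta)=0$ for $\beta\ge1$. Write $L_m=P(x,y_{\le m})/Q(x,y_{\le m})$. Our asymptotic results for a known decoder use the following condition.

**Assumption 2.1.** Under $P$, the quantities $m^{-1}\log L_m$ and $-m^{-1}\log P(y_{\le m}\mid x)$ converge in probability to finite constants $D$ and $H$.

For temperature decoding, this holds whenever $q$ depends on a bounded number of preceding tokens, by the ergodic theorem for finite Markov chains. In that case $H>0$. Also $D>0$ for $t<1$, unless $q$ is uniform after every full-length context window.

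**GaussMark.** Given weights $\theta_{\rm wm}$ in a reference model, GaussMark adds $\xi\sim\mathcal N(0,\sigma^2I)$ to them. It flags a text when
$$
\psi=\frac{\langle\xi,\nabla_{\theta_{\rm wm}}\log p_{\rm ref}(y\mid x)\rangle}{\sigma\,\|\nabla_{\theta_{\rm wm}}\log p_{\rm ref}(y\mid x)\|_2}\ \ge\ \tau_\alpha, \tag{1}
$$
where $\tau_\alpha$ is the upper $\alpha$-quantile of $\mathcal N(0,1)$. We set $\psi=0$ if the gradient vanishes.

## 3 LatchMark: Gating a Watermark on Decoded Text

**Design motivation.** A change to the model costs cross-entropy in proportion to how often human text reaches the affected contexts. It yields power in proportion to how often decoded text reaches them. We therefore place the watermark on contexts that are rare under $Q$ and typical under $P$.

> **Algorithm 1: LatchMark**
>
> **Input:** a main model $p$; a watermarked model, called the *payload*; a gate that reads the context and, once open, stays open.
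>
> 1. While the gate is closed, return the next-token distribution of $p$.
> 2. Once it is open, return that of the payload.
>
> **Detection:** apply the payload's keyed test.

The gate is part of the forward pass, so the sampler is unchanged. In this section $p=q$, which corresponds to the realizability assumption in [1].

**Type I error control.** The gate is a keyless detector, but the level comes from the key alone. Opening the gate on the wrong text adds cross-entropy and does not affect validity. In particular, the level is still $\alpha$ on low-temperature text from unrelated models, which the gate itself might flag.

Our main theorem shows that gating is essentially optimal. Its lower bound turns any cheap watermark into a good keyless detector.

**Theorem 3.1 (Cost and keyless detection).** *Let $q$ be any model, decoded at temperature $t\in(0,1]$, and put $C_t=t^{-2}N^{1/t-1}$. Let $\alpha,\beta,\gamma\in(0,1)$.*

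*(a) If $\gamma<\beta$ and $\ell=\lceil\log_N(1/\alpha)\rceil\le T$, then*
$$\varepsilon_T(\alpha,\beta)\le \ell\log(N\ell/\gamma)\;f_{T-\ell}(\beta-\gamma).$$

*(b) For every integer $0\le k\le T$,*
$$\varepsilon_T(\alpha,\beta)\ge\frac{\gamma^2}{2C_t}\;f_{T-k}\big(\beta+\gamma+\alpha N^k\big).$$

**Corollary 3.2 (Exact exponents).** *Suppose Assumption 2.1 holds at temperature $t\in(0,1]$. Fix $\beta\in(0,1)$, and let $\alpha_T=e^{-aT+o(T)}$ with $a\ge0$ and $\limsup\alpha_T<1-\beta$. Then*
$$
-\frac1T\log\varepsilon_T(\alpha_T,\beta)\to D\Big(1-\frac a{\log N}\Big)\quad\text{if }a<\log N,
$$
$$
-\frac1T\log\varepsilon^{\rm df}_T(\alpha_T,\beta)\to D\Big(1-\frac aH\Big)\quad\text{if }a<H.
$$

For fixed $\alpha$, the optimal cost is $e^{-TD+o(T)}$. As an illustration, independent tokens from Zipf's law on 50,000 words give $D\approx0.6$ at $t=0.7$.

The payloads in these results plant secret tokens. At fixed error rates, a Gaussian perturbation of any fixed strength does equally well.

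**Proposition 3.3 (GaussMark on a gated block).** *Suppose $\inf_{c,v}q(v\mid c)>0$. Fix $t\in(0,1]$, $\sigma>0$, $\alpha\in(0,1/2)$ and $\gamma>0$. There is an $\ell$ such that the following holds for all $T\ge\ell$ and all sets $A$ of prefixes of length $m=T-\ell$. Consider the linear-softmax extension*
$$
p_\theta(v\mid c_i)\propto q(v\mid c_i)\exp\big(\theta_{i,v}\,\mathbf 1\{i>m,\ (x,y_{\le m})\in A\}\big),\qquad\theta\in\mathbb R^{\ell N}.
$$
*GaussMark at the reference point $\theta=0$, with the test (1), has level $\alpha$, power at least $P(A)-\gamma$, and cost at most $\ell\sigma^2Q(A)/2$.*

Under Assumption 2.1, take $A=\{\log L_m\ge m(D-\delta)\}$. Then $P(A)\to1$ and $Q(A)\le e^{-m(D-\delta)}$ for every $\delta>0$, so the exponent $D$ is attained.

**Remark 3.4.** The two regularizers offered in [1] behave very differently. By data processing, the KL divergence of the generated text from any key-independent oracle is on average at least $\mathrm{kl}(1-\beta,\alpha)$. Cross-entropy has no such floor when $D>0$. Indeed, put the gate above at $m=\lceil\delta T\rceil$ and let the payload be *any* model with probabilities bounded below. The cost is exponentially small, yet the payload writes the rest of the response. Small held-out cross-entropy therefore cannot by itself certify the quality of low-temperature output.

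## 4 Adapting to an Unknown Decoder

The provider of an open-weight model does not choose the decoder. We now give a gate that uses only the main model's own probabilities.

**Sharpening decoders.** Sort the tokens $v_1,\dots,v_N$ by decreasing probability under $p$, breaking ties in a fixed order. Let $a_j=p(\{v_1,\dots,v_j\})$ and $a_0=0$, and let $p^{(j)}$ be $p$ conditioned on its top $j$ tokens. A decoder is *sharpening* if $\mathsf D(p)$ is always a convex combination of $p^{(1)},\dots,p^{(N)}$. Equivalently, $\mathsf D(p)(v_j)/p(v_j)$ is nonincreasing in $j$. This covers temperatures $t\le1$, top-$k$, nucleus and greedy decoding.

**The rank gate.** Give token $v_j$ the score
$$
s_p(v_j)=\frac1{a_j-a_{j-1}}\int_{a_{j-1}}^{a_j}\log\frac1u\,du ,
$$
which has mean $1$ under $p$. For a main model $p$, write $s_i=s_{p_i}(y_i)$. The *rank gate* with window $m$ and margin $\kappa>0$ opens once some $m$ consecutive tokens have total score at least $m(1+\kappa)$.

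Its behavior depends on the strength of the decoder and on the model's underconfidence:
$$
K_i=\mathrm{KL}(\mathsf D(p_i)\,\|\,p_i),\qquad
\rho_i=\max_j\log\frac{q_i(\text{top }j\text{ tokens of }p_i)}{p_i(\text{top }j\text{ tokens of }p_i)} .
$$
Note that $\rho_i=0$ when $p_i=q_i$. Define $I(z)=z-\log(1+z)$.

**Lemma 4.1.** *Fix a model $p$ and a window of $m$ consecutive positions.*

*(a) If tokens are drawn from $q$, then for every $z>0$,*
$$\Pr\Big(\sum_i(s_i-\rho_i)\ge m(1+z)\Big)\le e^{-mI(z)}.$$

*(b) If tokens are drawn from $p$ through a sharpening decoder, then $K_i\le\log N$, and for every $K>\kappa$,*
$$\Pr\Big(\sum_is_i<m(1+\kappa),\ \sum_iK_i\ge mK\Big)\le\exp\Big(-\frac{2m(K-\kappa)^2}{(1+\log N)^2}\Big).$$

Let $\mathcal D_K$ consist of the sharpening decoders for which $\sum_{i\le T}\mathrm{KL}(\mathsf D(q_i)\|q_i)\ge KT$ with $P$-probability at least $1-\beta/2$.

**Theorem 4.2 (Minimax exponent).** *Fix $K,\delta>0$ and $\alpha,\beta>0$ with $\alpha+\beta<1$.*

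*(a) For every $q$ and all large $T$, a single level-$\alpha$ scheme of cost at most $e^{-T(I(K)-\delta)}$ has power $1-\beta$ under every decoder in $\mathcal D_K$.*

*(b) There is a memoryless $q$, on a vocabulary depending on $K$ and $\delta$, with the following property. For all large $T$, every level-$\alpha$ scheme with power $1-\beta$ throughout $\mathcal D_K$ costs at least $e^{-T(I(K)+\delta)}$.*

A known temperature of strength $K$ gives the exponent $K$, by Corollary 3.2. In the worst case, knowing only the strength of the decoder lowers this exponent by exactly $\log(1+K)$.

## 5 Robustness to Fine-Tuning

A payload that human text never activates receives no gradient from it. To use this, give the main model and the payload disjoint weights, and compute the rank gate from the *current* main model. The main model need not equal $q$.

**Attack model.** The attacker makes one pass over independent documents drawn from $q$, containing $n$ tokens in total. We require one property of the optimizer. As long as the gate has not opened on any training token, the payload is unchanged and the main model receives the updates it would receive alone. SGD and Adam on the cross-entropy have this property, with all weights trainable, if no weight decay is applied to the payload. So does LoRA with its standard zero initialization, even with weight decay on the adapters.

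**Payload.** We assume that the payload has a level-$\alpha/T$ test on $\ell$ tokens. Under the decoder in use, this test misses with probability at most $\gamma$ after every fixed context. The planted-token payload of Appendix A.6, with one key token for every position, qualifies with $\ell=\lceil\log_N(T/\alpha)\rceil$. Responses have length $T=m+\ell$, and the detector applies the test to all $m+1$ windows of length $\ell$.

**Theorem 5.1 (Survival).** *Let $p'$ be the result of training the main model alone. Assume the following calibration condition: with probability at least $1-\delta$, every window of $m$ training tokens has average $\rho_i$ at most $\rho<\kappa$, measured for the checkpoint that processes it.*

*Then, except with probability*
$$\delta+n\,e^{-mI(\kappa-\rho)}, \tag{2}$$
*fine-tuning LatchMark returns exactly LatchMark with main model $p'$ and the original payload. The detector has level $\alpha$. For every sharpening decoder and every $K>\kappa$, its miss probability after fine-tuning is at most (2) plus*
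$$
\gamma+\Pr\Big(\sum_{i\le m}K_i<mK\Big)+\exp\Big(-\frac{2m(K-\kappa)^2}{(1+\log N)^2}\Big),
$$
*where the middle term refers to decoding $p'$ alone.*

The window thus needs to grow only logarithmically with the attacker's corpus. The attack in [1] uses about $4.9\times10^7$ tokens, for which $mI(\kappa-\rho)\ge23$ makes the second term of (2) smaller than $0.01$.

The lower bound limits every watermark in the opposite direction.

**Theorem 5.2 (Erasure threshold).** *Decode at temperature $t\in(0,1]$, take any level-$\alpha$ scheme, and draw $n$ independent texts from $Q$. Before they are drawn, fix a class of at most $2^b$ models, each satisfying $\pi(v\mid c)\ge e^{-B}q(v\mid c)$. Suppose fine-tuning returns a member of this class whose total log loss on the corpus exceeds that of $q$ by at most $b$. If the original test still has power $1-\beta$, then for every $\gamma\in(0,1)$,*
$$n\,f_T(\alpha+\beta+\gamma)\le 6\,C_t\,b\,(2+BT)/\gamma^2. \tag{3}$$

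*Under Assumption 2.1, for fixed $\alpha$ and $\delta>0$:*

*(a) If $b(1+B)=e^{o(T)}$ and $n\ge e^{T(D+\delta)}$, the power after fine-tuning is at most $\alpha+o(1)$.*

*(b) If $n\le e^{T(D-\delta)}$, then for every fixed $\beta\in(0,1)$ some level-$\alpha$ scheme of power $1-\beta$ agrees with $q$ at every position of the corpus, with probability $1-o(1)$.*

At $t=1$ we have $f_T(\beta)=1-\beta$ for $\beta\le1$, so $O(b(1+BT))$ texts bring the power within any fixed margin of $\alpha$. Within such classes, surviving a good fit to exponentially many human texts therefore requires decoded text to differ from human text.

## 6 Conclusion

MarkTune's second-order cost can be improved to an exponentially small one when the architecture is unrestricted and decoded text diverges from human text at a positive rate. The limit is the error exponent of keyless detection. The same gap allows a gated watermark to survive long fine-tuning runs under a calibration condition. It also means that human-text cross-entropy leaves most of a low-temperature response unconstrained, so quality should be checked on decoded output.

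## A Theorems and Proofs

### A.1 A lower bound for stable decoders

Call a decoder *$C$-stable* if $h^2(\mathsf D(q_i),\mathsf D(p))\le C\,\mathrm{KL}(q_i\|p)$ at every context and for every full-support $p$.

**Lemma A.1.** *Temperature $t\in(0,1]$ is $C_t$-stable.*

*Proof.* Put $u=q_i^{1/(2t)}$ and $w=p^{1/(2t)}$ coordinatewise, and let $\vartheta\in[0,\pi/2]$ be the angle between them. Then
$$h^2(\mathsf D(q_i),\mathsf D(p))=1-\cos\vartheta\le\sin^2\vartheta\le\|u-w\|^2/\|u\|^2 .$$
The map $z\mapsto z^{1/t}$ is $(1/t)$-Lipschitz on $[0,1]$, so
$$\|u-w\|^2\le t^{-2}\|\sqrt{q_i}-\sqrt p\|^2\le t^{-2}\,\mathrm{KL}(q_i\|p).$$
By convexity, $\|u\|^2=\sum_vq_i(v)^{1/t}\ge N^{1-1/t}$. ∎

**Proposition A.2.** *Let the decoder be $C$-stable, and let $\gamma\in(0,1)$ and $0\le m\le T$. Let $G$ be a fixed set of texts containing at most $M$ completions of each prefix of length $m$. A scheme of level $\alpha$, power $1-\beta$ and cost $\varepsilon$ satisfies*
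$$
\varepsilon\ge\frac{\gamma^2}{2C}\,f_m\big(\beta+\gamma+\alpha M+\mathbb E_\xi P_{\pi_\xi}(G^c)\big).
$$

*Proof.* We build a keyless detector that draws its own key and checks whether the resulting model departs from $q$ along the given prefix. Step 2 uses the standard device of stopping the Hellinger process [20, 21].

*Step 1: false positives.* Put $\eta=\gamma^2/2$ and $d_i=h^2(\mathsf D(q_i),\mathsf D(\pi_{\xi,i}))$. For a fixed key, $d_i$ depends only on $c_i$. Let $A_\xi$ be the set of prefixes with $\sum_{i\le m}d_i>\eta$, and define
$$a(x,y_{\le m})=\Pr_\xi\big((x,y_{\le m})\in A_\xi\big).$$
Stability and Markov's inequality give $\mathbb E_Q\,a\le C\varepsilon/\eta$.

*Step 2: comparison outside $A_\xi$.* Fix $\xi$. Define a law $\tilde P$ on prefixes that draws $y_i$ from $\mathsf D(\pi_{\xi,i})$ if $\sum_{j\le i}d_j\le\eta$, and from $\mathsf D(q_i)$ otherwise. Let $\tilde d_i$ be the value of $h^2$ between the $i$th conditionals of $P$ and $\tilde P$. On every path, $\sum_{i\le m}\tilde d_i\le\eta<1$.

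The geometric mean of these two conditionals has total mass $1-\tilde d_i$. Normalizing it at each step defines a law $R$ on prefixes, and
$$
1-h^2(P,\tilde P)=\mathbb E_R\prod_{i\le m}(1-\tilde d_i)\ge1-\eta .
$$
Hence $\mathrm{TV}(P,\tilde P)\le\sqrt{2\eta}=\gamma$ on prefixes. Each prefix outside $A_\xi$ has the same mass under $\tilde P$ and $P_{\pi_\xi}$. Therefore every set $E$ of prefixes satisfies
$$P(E\setminus A_\xi)\le P_{\pi_\xi}(E)+\gamma. \tag{4}$$

*Step 3: misses.* Let $E_\xi$ be the set of prefixes with no completion in $G$ that is flagged under $\xi$. By the level condition and a union bound, a fixed prefix lies outside $E_\xi$ with probability at most $\alpha M$. A text whose prefix lies in $E_\xi$ is either unflagged or outside $G$. Applying (4) with $E=E_\xi$ and averaging over keys,
$$
\mathbb E_P(1-a)\le\mathbb E_\xi P(E_\xi^c)+\mathbb E_\xi P(E_\xi\setminus A_\xi)\le\alpha M+\beta+\mathbb E_\xi P_{\pi_\xi}(G^c)+\gamma .
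$$
So $a$ is feasible in the definition of $f_m$, and Step 1 gives the claim. ∎

### A.2 Proof of Theorem 3.1

Part (b) follows from Lemma A.1 and Proposition A.2, with $m=T-k$, $M=N^k$ and $G$ the set of all texts. We prove (a).

*Step 1: construction.* Put $m=T-\ell$, and let $a$ attain $f_m(\beta-\gamma)$. The key consists of a uniform $U\in[0,1]$ and independent uniform tokens $w_{m+1},\dots,w_T$. The gate opens after $m$ tokens if $U<a(x,y_{\le m})$. While it is closed, the model equals $q$. Once it is open, set
$$
r_i=(1-\gamma/\ell)\,\delta_{w_i}+(\gamma/\ell)\,\mathsf D(q_i),\qquad\pi_{\xi,i}\propto r_i^{\,t}, \tag{5}
$$
so that $\mathsf D(\pi_{\xi,i})=r_i$. The test flags a text if $y_i=w_i$ for all $i>m$.

*Step 2: errors.* A fixed text is flagged with probability $N^{-\ell}\le\alpha$. During generation, the gate stays closed with probability at most $\beta-\gamma$. If it opens, some planted token is missed with probability at most $\gamma$.

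*Step 3: cost.* Write $\bar q_i=\mathsf D(q_i)$, so that $q_i\propto\bar q_i^{\,t}$. When the gate is open,
$$
\frac{q_i(v)}{\pi_{\xi,i}(v)}=\Big(\frac{\bar q_i(v)}{r_i(v)}\Big)^t\,\frac{\sum_{v'}r_i(v')^t}{\sum_{v'}\bar q_i(v')^t}\le(\ell/\gamma)^tN^{1-t}\le N\ell/\gamma .
$$
Each of the last $\ell$ positions thus costs at most $\log(N\ell/\gamma)$. On human text the gate opens with probability $f_m(\beta-\gamma)$. ∎

### A.3 Proof of Corollary 3.2

*Step 1: Stein's exponent.* Fix $\beta'\in(0,1)$ and $\delta>0$. The event $\{L_m\ge e^{m(D-\delta)}\}$ has $P$-probability tending to one and $Q$-probability at most $e^{-m(D-\delta)}$. Conversely, every test feasible for $f_m(\beta')$ has $Q$-expectation at least
$$e^{-m(D+\delta)}\big(1-\beta'-P(L_m>e^{m(D+\delta)})\big).$$
Hence
$$f_m(\beta')=e^{-mD+o(m)}. \tag{6}$$

*Step 2: unrestricted schemes.* In Theorem 3.1(a), $\ell=aT/\log N+o(T)$, so (6) gives the upper bound on the cost. For the lower bound, use Theorem 3.1(b) with a small fixed $\gamma$. If $a=0$, take $k=0$. If $a>0$, take $k=\lfloor(1-\delta)aT/\log N\rfloor$, so that $\alpha_TN^k\to0$, and then let $\delta\downarrow0$.

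*Step 3: a distortion-free construction.* Take $\ell=\lceil(a/H+\delta)T\rceil$ with $a/H+\delta<1$. Put $m=T-\ell$ and $\gamma=\beta/3$, and use a gate attaining $f_m(\beta/3)$. The key now contains an independent token $w(c)\sim\mathsf D(q(\cdot\mid c))$ for every context $c$. Use (5) with $w_i=w(c_i)$.

Each $r_i$ has mean $\mathsf D(q_i)$, and the contexts along a text are distinct. The key-averaged law is therefore $P$.

Flag a text if all $\ell$ tokens match and $P(y_{>m}\mid x,y_{\le m})\le\alpha_T$. For a fixed text, the probability of matching equals this conditional probability, so the level is $\alpha_T$. By Assumption 2.1,
$$-\log P(y_{>m}\mid x,y_{\le m})=(T-m)H+o_P(T). \tag{7}$$
The second condition for flagging thus fails with probability $o(1)$, and the miss probability is at most $2\beta/3+o(1)$. The cost is bounded as in Appendix A.2. Apply (6) and let $\delta\downarrow0$.

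*Step 4: the distortion-free lower bound.* For $a=0$, use $\varepsilon_T^{\rm df}\ge\varepsilon_T$. For $a>0$, set
$$m=T-\lfloor(1-2\delta)aT/H\rfloor,\qquad M=e^{(1-\delta)aT},\qquad G=\{P(y_{>m}\mid x,y_{\le m})\ge1/M\}.$$
Each prefix has at most $M$ completions in $G$, and $\alpha_TM\to0$. Distortion-freeness and (7) give $\mathbb E_\xi P_{\pi_\xi}(G^c)=P(G^c)\to0$. Apply Proposition A.2 and (6), and let $\delta\downarrow0$. ∎

### A.4 Proof of Proposition 3.3

For a fixed text, $\psi$ is either zero or standard normal, so the level is $\alpha$. Write the key as $\sigma(Z_i)_{i>m}$ with independent $Z_i\sim\mathcal N(0,I_N)$. At an open position, Jensen's inequality gives
$$\mathbb E_\xi\,\mathrm{KL}(q_i\|\pi_{\xi,i})=\mathbb E\log\sum_vq_i(v)e^{\sigma Z_{i,v}}\le\sigma^2/2 .$$
This proves the cost bound.

For the power, condition on a prefix in $A$. The prefix is independent of the key. The gradient is $(e_{y_i}-q_i)_{i>m}$, which is nonzero and has squared norm at most $2\ell$. Put $X_i=\langle Z_i,e_{y_i}-q_i\rangle$.

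Given the earlier tokens and key blocks, $Z_i$ is standard Gaussian and $y_i$ has law $r=\mathrm{softmax}((\log q_i+\sigma Z_i)/t)$. Gaussian integration by parts and Cauchy–Schwarz give
$$
\mathbb E[X_i\mid\text{past}]=\frac\sigma t\,\mathbb E\sum_vr_v(1-r_v)\ge\mu,\qquad\mathbb E[X_i^2\mid\text{past}]\le2N .
$$
Here $\mu>0$ is uniform over contexts, because the mean is a positive continuous function of $q_i$, which lies in a compact set of full-support distributions.

Chebyshev's inequality for the martingale part shows that $\sum_iX_i\ge\mu\ell/2$ except with probability $8N/(\mu^2\ell)$. On that event $\psi\ge\mu\sqrt{\ell/8}$. Any integer $\ell\ge8\mu^{-2}\max\{N/\gamma,\tau_\alpha^2\}$ suffices. ∎

### A.5 Proof of Lemma 4.1

*Part (a).* Fix a context. Given $y_i=v_j$, draw $U$ uniformly from $(a_{j-1},a_j]$, so that $s_i=\mathbb E[\log(1/U)\mid y_i]$. The distribution function of $U$ is linear between the points $a_j$, and its value at $a_j$ is at most $e^{\rho_i}a_j$. Hence $\Pr(U\le u)\le e^{\rho_i}u$ for all $u$.

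It follows that $\log(1/U)$ is stochastically dominated by $\rho_i+\mathrm{Exp}(1)$. By Jensen's inequality, for $\lambda\in(0,1)$,
$$\mathbb E\big[e^{\lambda(s_i-\rho_i)}\mid c_i\big]\le(1-\lambda)^{-1}.$$
Iterating over the window and applying Markov's inequality bounds the probability by $e^{-\lambda m(1+z)}(1-\lambda)^{-m}$. Take $\lambda=z/(1+z)$.

*Part (b).* For every $j$,
$$
\mathbb E_{p^{(j)}}s_p=\frac1{a_j}\int_0^{a_j}\log\frac1u\,du=1+\log\frac1{a_j}=1+\mathrm{KL}(p^{(j)}\|p). \tag{8}
$$
Since $\mathsf D(p_i)$ is a mixture of truncations, convexity of KL gives $\mathbb E[s_i\mid c_i]\ge1+K_i$. Also $0\le s_i\le1+\log(1/a_1)\le1+\log N$, which implies $K_i\le\log N$. On the stated event,
$$\sum_i\big(s_i-\mathbb E[s_i\mid c_i]\big)\le-m(K-\kappa).$$
The Azuma–Hoeffding inequality completes the proof. ∎

### A.6 Proof of Theorem 4.2

*Part (a).* Let $\ell=\lceil\log_N(1/\alpha)\rceil$, $m=T-\ell$ and $\gamma=\beta/4$. Choose $0<\kappa<K_0<K$ with $I(\kappa)>I(K)-\delta$. Use $q$ as the main model, and apply the rank gate to the single window $y_1,\dots,y_m$. The payload is
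$$\pi_{\xi,i}=(1-\gamma/\ell)\,\delta_{w_i}+(\gamma/\ell)\,q_i,$$
with uniform key tokens $w_i$ and the test of Appendix A.2. By Lemma 4.1(a), the cost is at most $\ell\log(\ell/\gamma)\,e^{-mI(\kappa)}$.

Take a decoder in $\mathcal D_K$. For large $T$, with probability at least $1-\beta/2$,
$$\sum_{i\le m}K_i\ge KT-\ell\log N\ge mK_0 .$$
By Lemma 4.1(b), the gate stays closed with probability at most $\beta/2+o(1)$, uniformly over decoders. Once it opens, $w_i$ is the top token, and sharpening cannot lower its probability. The total miss probability is at most $3\beta/4+o(1)$.

*Part (b).* We construct top-$k$ schedules that are individually strong but whose average is close to $q$.

*Step 1: the average distribution.* Choose $K_1>K$ with $I(K_1)<I(K)+\delta$, and put $\lambda=K_1/(1+K_1)$. The decreasing density $g(u)=(1-\lambda)u^{-\lambda}$ on $(0,1]$ satisfies
$$\int g(u)\log(1/u)\,du=1+K_1,\qquad\int g\log g=I(K_1).$$
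Take a distribution $q$ with distinct positive probabilities, and put $r(v_j)=\int_{a_{j-1}}^{a_j}g$. The ratio $r(v_j)/q(v_j)$ decreases in $j$, so $r=\sum_j\omega_jq^{(j)}$ for a probability vector $\omega$. Data processing gives $\mathrm{KL}(r\|q)\le I(K_1)$.

As $\max_vq(v)\to0$, the interval averages defining $s_q$ converge pointwise to $\log(1/u)$. Fatou's lemma gives $\liminf\mathbb E_rs_q\ge1+K_1$. By (8), we may therefore fix $q$, on a large enough vocabulary, with
$$\sum_j\omega_j\,\mathrm{KL}(q^{(j)}\|q)=\mathbb E_rs_q-1>K .$$
Use this $q$ at every context.

*Step 2: random schedules.* Draw $J_1,\dots,J_T$ independently from $\omega$, and decode with top-$J_i$ at position $i$. By the law of large numbers, this schedule lies in $\mathcal D_K$ with probability $1-o(1)$. For any model, averaging the law of the text over schedules gives its law under the decoder
$$\bar{\mathsf D}(p)=\sum_j\omega_jp^{(j)}.$$
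The scheme thus has power at least $1-\beta-o(1)$ under $\bar{\mathsf D}$.

*Step 3: stability.* Near $q$ the ranking of tokens is constant, so $\bar{\mathsf D}$ is smooth there. Moreover, $\bar{\mathsf D}(q)=r$ has full support. Hence $h^2(r,\bar{\mathsf D}(p))=O(\|p-q\|_1^2)$ near $q$. The same bound holds elsewhere because $h^2\le1$. By Pinsker's inequality, $\bar{\mathsf D}$ is $C$-stable for some $C$ independent of $T$.

Apply Proposition A.2 with $m=T$, $M=1$, $G$ the set of all texts, and a fixed $\gamma<1-\alpha-\beta$. By (6), the cost is at least $e^{-T\,\mathrm{KL}(r\|q)-o(T)}$. This exceeds $e^{-T(I(K)+\delta)}$ for large $T$. ∎

### A.7 Proof of Theorem 5.1

*Step 1: training.* Train the main model alone. Each document is independent of the checkpoint that processes it, so Lemma 4.1(a) applies conditionally on that checkpoint. There are at most $n$ windows. Except with probability $ne^{-mI(\kappa-\rho)}$, all of them satisfy
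$$\sum_i(s_i-\rho_i)<m(1+\kappa-\rho).$$
On the calibration event, all of them then have total score below $m(1+\kappa)$.

Now train LatchMark with the same data and optimizer randomness. By induction over the updates, its main model agrees with the standalone checkpoint, its gate stays closed, and its payload is unchanged. This proves (2).

*Step 2: detection.* A union bound over $m+1\le T$ windows gives level $\alpha$. Consider LatchMark with main model $p'$ and the original payload. Until the gate opens, it generates exactly as $p'$ does. Lemma 4.1(b) bounds the probability that the gate is still closed after $m$ tokens by the last two terms in the statement.

The model $p'$ does not depend on the key, so neither does the context at which the gate first opens. Conditional on that context, the next $\ell$ tokens are missed with probability at most $\gamma$. The actual fine-tuned model differs from the one just analyzed with probability at most (2). ∎

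### A.8 Proof of Theorem 5.2

We use the usual exponential-moment argument for maximum likelihood [22]. Let $Y_1,\dots,Y_n$ be the corpus, and write $h_\pi^2=h^2(Q,Q_\pi)$. For each fixed $\pi$,
$$
\mathbb E\exp\Big(nh_\pi^2+\frac12\sum_j\log\frac{Q_\pi(Y_j)}{Q(Y_j)}\Big)=e^{nh_\pi^2}(1-h_\pi^2)^n\le1 .
$$
Sum this over the class. The output $\hat\pi$ has log-likelihood ratio at least $-b$, so $\mathbb E\exp(nh^2_{\hat\pi}-b/2)\le2^b$. Jensen's inequality gives $\mathbb E\,h_{\hat\pi}^2\le3b/(2n)$.

If $Q\le e^\Lambda Q'$ pointwise, then $\mathrm{KL}(Q\|Q')\le2(2+\Lambda)\,h^2(Q,Q')$ [23, Lemma 4]. With $\Lambda=BT$,
$$\mathbb E\,\mathrm{KL}(Q\|Q_{\hat\pi})\le3b(2+BT)/n .$$
Regard the original key, the corpus and the attacker's randomness as a single key. Then $\hat\pi$ with the original test is a level-$\alpha$ scheme with at most this cost. Theorem 3.1(b) with $k=0$ gives (3).

For (a), suppose the power is at least $\alpha+2\gamma$ along a subsequence, for some fixed $\gamma>0$. Then (3) gives $nf_T(1-\gamma)\le e^{o(T)}$, contradicting (6).

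For (b), use the scheme of Appendix A.2 with $\gamma=\beta/2$. Its gate opens somewhere in the corpus with probability at most $nf_{T-\ell}(\beta/2)$, which tends to zero by (6). ∎

## B The Local Linear-Softmax Analysis at Temperature $t$

Fix a key and a reward $R(x,y)$, such as $\psi$. Consider the autoregressive family
$$\pi_\theta(v\mid c)\propto q(v\mid c)\,e^{\langle\theta,\Phi(c,v)\rangle}.$$
At $\theta=0$, let $g$ be the gradient of $\mathbb E_{P_{\pi_\theta}}R$ and let $F$ be the Hessian of $\mathrm{KL}(Q\|Q_{\pi_\theta})$. As in [1, Proposition C.3], the locally optimal step has, to leading order,
$$\text{cost}=\frac{(\text{reward gain})^2}{2\,g^\top F^{+}g},$$
where $F^+$ is the pseudoinverse. The next result gives the best coefficient that any feature map can achieve.

**Proposition B.1.** *Let $\Delta_i=\mathbb E_P[R\mid x,y_{\le i}]-\mathbb E_P[R\mid x,y_{<i}]$. At temperature $t$,*
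$$\max_\Phi\ g^\top F^+g=t^{-2}\sum_{i=1}^T\mathbb E_P\big[L_i\,\Delta_i^2\big].$$

*Proof.* For a direction $\theta$, let $u_i$ be $\langle\theta,\Phi(c_i,y_i)\rangle$ centered under $q_i$. Then $\theta^\top F\theta=\sum_i\mathbb E_Qu_i^2$. The derivative of $\log P_{\pi_\theta}$ in this direction is $t^{-1}\sum_i(u_i-\mathbb E_P[u_i\mid c_i])$. Therefore
$$
g^\top\theta=t^{-1}\sum_i\mathbb E_P[\Delta_iu_i]=t^{-1}\sum_i\mathbb E_Q[L_i\Delta_iu_i].
$$
Cauchy–Schwarz gives
$$(g^\top\theta)^2\le\theta^\top F\theta\cdot t^{-2}\sum_i\mathbb E_P[L_i\Delta_i^2],$$
which is the upper bound. The scalar feature $\Phi(c_i,y_i)=L_i\Delta_i$ is already centered under $q_i$ and attains equality. ∎

At $t=1$ we have $L_i=1$, so the maximum is $\mathbb E\,\mathrm{Var}_Q(R\mid x)$. For $t<1$, take a nonuniform memoryless $q$ and $R=T^{-1/2}\sum_iw(y_i)$ with $w$ nonconstant. The $i$th term is then a positive constant times
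$$T^{-1}\big(1+\chi^2(\mathsf D(q)\|q)\big)^{i-1}.$$
The best local coefficient thus grows exponentially in $T$, although the variance of the reward stays bounded.

## C Limitations and Future Directions

**Theoretical scope.** The optimal costs are taken over unrestricted architectures with access to $q$, and the asymptotic results determine them only up to factors $e^{o(T)}$. We do not show that MarkTune's optimizer finds a gated solution in a standard Transformer. We ran no experiments, and in particular did not measure the quantities $\rho_i$ and $K_i$ of Theorem 5.1. The planted-token payloads establish tightness but are not robust to edits. The distortion-free payload also needs the prompt and a very large key.

**Attacks outside the model.** Theorem 5.1 concerns ordinary single-pass training on human text. An attacker can delete the gate, sample at temperature one, or keep the context shorter than the window. The theorem also does not cover distillation or fine-tuning on decoded text. It remains open whether a gate can be spread through the existing weights of a Transformer while keeping its gradient on human text small.
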